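\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\PLT}{\textsc{PLT}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\heta}{\hat{\eta}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\given}{\,|\,}

\title{A coupling proof of the precision@$k$ regret bound\\
for probabilistic label trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In extreme multi-label classification (XMLC), a few relevant labels must be
picked out of a very large collection. Probabilistic label trees (\PLT s)
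score the labels by multiplying the outputs of binary classifiers along the
paths of a tree. Wydmuch et al.\ (2018) bounded the precision@$k$ regret of a
\PLT{} by the surrogate regrets of these classifiers. We reprove their bound,
with the same hypotheses, weights and constants, from two observations. If the
true and the estimated tree are run on the same random numbers, a difference in
outcome is due to a first disagreeing node. If a label is wrongly left out, it
has been displaced by one whose estimate is at least as large. The proof needs
no error recursion, no inserted cross terms and no quoted result. Both devices
are classical and the original proof is already elementary, so the gain is a
modest one. The argument also shows that, for positive estimates, the
classifiers shared by two competing labels can be dropped from the bound.
\end{abstract}

\section{Introduction}

Tagging documents \citep{Dekel2010} and recommending advertising phrases
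\citep{Prabhu2014} are tasks in which the labels can be too numerous to score
one at a time. Label trees avoid this cost by placing the labels in the leaves
and searching from the root. Hierarchical softmax \citep{Morin2005} does so
when each instance has one label, and \emph{probabilistic label trees}
(\PLT s) \citep{Jasinska2016} when it may have several.

The main statistical guarantee for \PLT s is the precision@$k$ regret bound of
\citet{Wydmuch2018}. It has two parts. Their Theorem~1, which they attribute to
\citet{Jasinska2016}, bounds the error of an estimated label probability by
the regrets of the classifiers on the label's path. Each classifier is weighted
by the probability that the instance enters its training problem. Their
Theorem~2 bounds the precision@$k$ regret by twice the largest such error. Both
parts were proved by inserting auxiliary terms and estimating the resulting
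pieces, and the first also by a recursion along the path.

Here we replace these calculations by direct arguments. For the first part we
view the true and the estimated label probability as the probabilities of two
events, and ask at which node the events first part. Each term of the bound,
weight included, then comes from the probability of one possible answer. For
the second part we compare labels in pairs, which leaves a single chain of
inequalities.

Section~\ref{sec:related} credits the earlier work, and
Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:plt} describes
the model and contains the whole proof. Section~\ref{sec:comparison} compares
it with the shortest earlier arguments known to us, and
Section~\ref{sec:conclusions} concludes. The appendices, on which the proof
does not depend, give a sharper bound and a case of equality.

\section{Related work}
\label{sec:related}

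Error bounds for label trees were first studied in the multi-class case.
\citet[Lemma~2]{Beygelzimer2009} treat products of node probabilities as
volumes of boxes, and cover the difference of two boxes by slabs. This is the
closest predecessor of our proof of Theorem~\ref{thm:marginal}, which can be
read as their picture with each point charged to its first offending
coordinate. Their own covering does not give the required weights (see
Section~\ref{sec:comparison}). \citet{Dembczynski2016} bound the 0/1 regret of
such trees. More recently, \citet{Futami2026} decompose the utility error of a
multi-class tree into node contributions by telescoping along paths.

In the multi-label case, the proof to compare with is that of
\citet[Appendix~A]{Wydmuch2018}. \citet{BusaFekete2019} reuse its estimation
bound. The extended treatment by \citet{JasinskaKobus2020} adds unconditional
bounds and further metrics, and retains the original rearrangement for
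precision@$k$. As \citet{Zhuo2020} point out, the guarantee concerns the exact
top $k$ estimated labels and does not cover beam search. We keep that setting.

Neither of our two devices is new. Driving two processes by common uniform
variables is textbook coupling \citep{Lindvall1992}. In a similar spirit,
\citet{Lobel2024} sharpen the simulation lemma of reinforcement learning by
tracking the overlap of two processes. The fact that two wrongly ordered
probabilities differ by at most the sum of their estimation errors is standard
in plug-in classification \citep{Devroye1996} and ranking \citep{Agarwal2014}.
Related plug-in bounds for top-$k$ prediction are given by \citet{Tanimoto2020}
and \citet{Lorieul2021}. Our contribution is to derive the weighted \PLT{}
bound from these devices.

\section{Problem statement}
\label{sec:problem}

An instance $\bx$ and its label vector $\by\in\{0,1\}^m$ are drawn from an
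arbitrary distribution $\prob$. Every statement below is conditional on one
fixed $\bx$, which we mostly omit from the notation. Write
$\eta_j=\prob(y_j=1\given\bx)$ for the marginal probability of label $j$, and
fix $1\le k\le m$.

A set $S$ of $k$ labels has precision@$k$ equal to $\frac1k\sum_{j\in S}y_j$,
with expectation $\frac1k\sum_{j\in S}\eta_j$. The best prediction is therefore
a set $\calY_k$ of $k$ labels with the largest $\eta_j$. A classifier $\bh$
with estimates $\heta_j$ predicts a set $\hat\calY_k$ of $k$ labels with the
largest $\heta_j$. In both cases ties may be broken in any way. The
\emph{conditional regret} of $\bh$ is
\begin{equation}
\reg_{p@k}(\bh\given\bx)
 =\frac1k\sum_{a\in\calY_k}\eta_a-\frac1k\sum_{b\in\hat\calY_k}\eta_b\,.
\label{eq:regret}
\end{equation}

Binary classifiers are assessed by a surrogate loss $\ell$. When the positive
class has probability $p$, a score $s$ has risk
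$L(p,s)=p\,\ell(1,s)+(1-p)\,\ell(0,s)$ and regret
$R(p,s)=L(p,s)-\inf_{s'}L(p,s')$. For $\lambda>0$, the loss is called
\emph{$\lambda$-strongly proper composite} \citep{Agarwal2014} if there is a
strictly increasing link $\psi$ from $[0,1]$ onto the set of scores such that
\begin{equation}
R(p,\psi(q))\ge\frac{\lambda}{2}(p-q)^2
\qquad\text{for all } p,q\in[0,1]\,.
\label{eq:strong}
\end{equation}
This definition is all that we use about $\ell$.

\section{Probabilistic label trees}
\label{sec:plt}

Take any finite rooted tree whose leaves are the labels. Let $\Path(j)$ consist
of the nodes from the root to leaf $j$, both included, and write $u\prec v$
when $u$ is a proper ancestor of $v$. Call a node \emph{positive} if some label
$j$ in its subtree has $y_j=1$. Given $\bx$, each node $v$ carries four
numbers:
\begin{itemize}
\item $\pi_v$, the probability that its parent is positive ($1$ at the root);
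\item $p_v$, the probability that $v$ is positive given that its parent is
(with no such condition at the root);
\item $q_v=\psi^{-1}(f_v(\bx))\in[0,1]$, the estimate of $p_v$ supplied by the
node classifier $f_v$;
\item $r_v=R(p_v,f_v(\bx))$, the regret of that classifier.
\end{itemize}
If $\pi_v=0$, the conditional probability is undefined and we put $p_v=q_v$ and
$r_v=0$. In the notation of \citet{Wydmuch2018}, a node is a partial code word
$v=\bz^i$, with $\pi_v=\prob(\bz^{i-1}\given\bx)$ and
$r_v=\reg_\ell(f_{\bz^i}\given\bz^{i-1},\bx)$.

A positive node has only positive ancestors, so the chain rule gives the first
two formulas below. The third defines the \PLT{} estimate:
\begin{equation}
\pi_v=\prod_{u\prec v}p_u\,,\qquad
\eta_j=\prod_{v\in\Path(j)}p_v\,,\qquad
\heta_j=\prod_{v\in\Path(j)}q_v\,.
\label{eq:products}
\end{equation}
We now prove the two theorems of \citet{Wydmuch2018}, under their original
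numbers. As usual, $t_+=\max(t,0)$.

\begin{theorem}
\label{thm:marginal}
Let $\ell$ be a $\lambda$-strongly proper composite loss. Whatever the
distribution, the tree and the node classifiers, every label $j$ satisfies
\[
|\eta_j-\heta_j|\le\sqrt{\frac{2}{\lambda}}\sum_{v\in\Path(j)}\pi_v\sqrt{r_v}\,.
\]
\end{theorem}

\begin{proof}
Give the nodes of $\Path(j)$ independent uniform variables $U_v\in[0,1]$. Then
$\eta_j$ is the probability that all $U_v\le p_v$, and $\heta_j$ is the
probability that all $U_v\le q_v$. If the former event occurs without the
latter, then at the first node $v$ where the latter fails we have
\[
q_v<U_v\le p_v
\qquad\text{and}\qquad
U_u\le\min(p_u,q_u)\ \text{ for all } u\prec v\,.
\]
Summing the probabilities of these possibilities gives
\begin{equation}
\eta_j-\heta_j\le\sum_{v\in\Path(j)}w_v\,(p_v-q_v)_+\,,
\qquad\text{where } w_v=\prod_{u\prec v}\min(p_u,q_u)\,.
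\label{eq:coupling}
\end{equation}
By symmetry, $\heta_j-\eta_j$ obeys the same bound with $(q_v-p_v)_+$. Finally,
$w_v\le\pi_v$ by~\eqref{eq:products}, and $|p_v-q_v|\le\sqrt{2r_v/\lambda}$
by~\eqref{eq:strong}.
\end{proof}

The variables $U_v$ serve only to represent the products
in~\eqref{eq:products}; nothing is assumed about independence of the labels.
The second theorem does not involve the tree.

\begin{theorem}
\label{thm:precision}
Whatever the distribution and the real estimates $\heta_1,\dots,\heta_m$ used
by $\bh$,
\[
\reg_{p@k}(\bh\given\bx)\le2\varepsilon\,,
\qquad\text{where }\varepsilon=\max_j|\eta_j-\heta_j|\,.
\]
\end{theorem}

\begin{proof}
Common labels cancel in~\eqref{eq:regret}. Pair the labels
$a\in\calY_k\setminus\hat\calY_k$ in any way with the equally many labels
$b\in\hat\calY_k\setminus\calY_k$. Since $b$ is predicted and $a$ is not,
\[
\eta_a-\varepsilon\le\heta_a\le\heta_b\le\eta_b+\varepsilon\,.
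\]
So each of the at most $k$ pairs contributes at most $2\varepsilon/k$.
\end{proof}

Substituting Theorem~\ref{thm:marginal} into Theorem~\ref{thm:precision} yields
the precision@$k$ regret bound for \PLT s:
\begin{equation}
\reg_{p@k}(\bh\given\bx)
\le2\sqrt{\frac{2}{\lambda}}\;\max_j\sum_{v\in\Path(j)}\pi_v\sqrt{r_v}\,.
\label{eq:main}
\end{equation}
In particular, if every node regret vanishes, the \PLT{} recovers the marginals
and is optimal for every $k$.

\section{Comparison with earlier proofs}
\label{sec:comparison}

The original proof is written out in great detail, so comparing printed lengths
would be unfair. We first condense it as far as we can.

For Theorem~\ref{thm:marginal}, that proof extends $\eta$ and $\heta$ to
internal nodes as partial products. For a node $v$ with parent $u$, inserting
the mixed term $\eta_uq_v$ gives
\[
\eta_v-\heta_v=\eta_u(p_v-q_v)+q_v(\eta_u-\heta_u)\,.
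\]
One then applies the triangle inequality, discards the factor $q_v$ and inducts
on depth. Equivalently, one telescopes a sequence of products that mix true and
estimated factors. The coupling replaces all of this by one union bound. It
never considers the error at an internal node, and there is no identity to find
or verify.

For Theorem~\ref{thm:precision}, the original proof inserts two sums of
estimates to obtain
\[
k\,\reg_{p@k}(\bh\given\bx)
=\sum_{a\in\calY_k}(\eta_a-\heta_a)
+\sum_{b\in\hat\calY_k}(\heta_b-\eta_b)
+\Bigl(\sum_{a\in\calY_k}\heta_a-\sum_{b\in\hat\calY_k}\heta_b\Bigr).
\]
It bounds the three terms separately, the last by the fact that the $k$ largest
estimates have the largest sum. That fact itself rests on a pairing of labels.
Applying the pairing directly to the regret makes the decomposition
unnecessary.

The slab covering of \citet{Beygelzimer2009} also avoids recursion, but it
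proves a different inequality:
\[
|\eta_j-\heta_j|\le\sum_{v\in\Path(j)}|p_v-q_v|
\prod_{u\in\Path(j)\setminus\{v\}}\max(p_u,q_u)\,.
\]
This can be weaker than what Theorem~\ref{thm:marginal} requires. On a path of
two nodes with $p=(\frac12,0)$ and $q=(1,1)$, its right side is $\frac32$,
whereas $\sum_v\pi_v|p_v-q_v|=1$ is the exact error. Stopping at the first
disagreement turns the maxima over ancestors into minima, and this is what
produces the weights.

The simplification we claim is thus the removal of the error recursion and of
both algebraic decompositions. Its price is one auxiliary uniform variable per
node. Against the condensed forms above it saves calculation rather than lines,
and a reader who counts telescoping as a single step may find the two proofs of
Theorem~\ref{thm:marginal} equally simple.

\section{Conclusions}
\label{sec:conclusions}

The precision@$k$ regret bound for \PLT s follows at full strength from a union
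bound over the first disagreeing node and a pairing of missed labels with
wrongly predicted ones. The proof also explains the weights: a node can be the
first to cause a disagreement only if both the true and the estimated process
reach it.

\appendix

\section{Refined regret for precision@$k$}

The bound~\eqref{eq:main} pays for two whole paths. Keeping the signs
in~\eqref{eq:coupling} shows that their common part needs to be paid for at
most once.

\begin{proposition}
In the setting of Theorem~\ref{thm:marginal}, suppose that
$d=|\calY_k\setminus\hat\calY_k|\ge1$. Then there are labels
$a\in\calY_k\setminus\hat\calY_k$ and $b\in\hat\calY_k\setminus\calY_k$ with
\[
\reg_{p@k}(\bh\given\bx)\le\frac dk\sqrt{\frac2\lambda}
\sum_{v\in\Path(a)\cup\Path(b)}\pi_v\sqrt{r_v}\,.
\]
If all $q_v>0$, the nodes lying on both paths may be omitted from the sum.
\end{proposition}

\begin{proof}
Among the $d$ pairs in the proof of Theorem~\ref{thm:precision}, take one with
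the largest $\eta_a-\eta_b$. The regret is at most $\frac dk(\eta_a-\eta_b)$.
Add~\eqref{eq:coupling} for $a$ to its mirror image for $b$, and use
$\heta_a\le\heta_b$ and $w_v\le\pi_v$:
\begin{equation}
\begin{split}
\eta_a-\eta_b
&\le\sum_{v\in\Path(a)}\pi_v(p_v-q_v)_+
   +\sum_{v\in\Path(b)}\pi_v(q_v-p_v)_+\\
&\le\sum_{v\in\Path(a)\cup\Path(b)}\pi_v|p_v-q_v|\,.
\end{split}
\label{eq:pair}
\end{equation}
The first claim now follows from~\eqref{eq:strong}.

Inequality~\eqref{eq:pair} holds for any numbers $q_v\in[0,1]$ whose path
products satisfy $\heta_a\le\heta_b$. If all $q_v>0$, replace $q_v$ by $p_v$ at
the nodes lying on both paths. This multiplies $\heta_a$ and $\heta_b$ by the
same nonnegative factor, so~\eqref{eq:pair} still applies. The terms of the
common nodes now vanish and the other terms are unchanged.
Applying~\eqref{eq:strong} to those gives the second claim.
\end{proof}

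Positivity holds, for example, for logistic classifiers with finite scores. It
cannot simply be dropped: if the root outputs $0$, all labels tie and any set
may be predicted, even when every other node is exact.

\section{Tightness of the bounds}

The constants cannot be improved, for any $k$. Attach $m=2k$ leaves directly to
the root and fix $0<\delta\le\frac12$. With probability $\frac12+\delta$ let
exactly the first $k$ labels be relevant, and otherwise exactly the last $k$.
Use the loss $\ell(y,s)=(y-s)^2$ on $s\in[0,1]$ with the identity link, so that
$R(p,s)=(p-s)^2$ and $\lambda=2$.

Let the root output $1$ and every leaf output $\frac12$, and break the tie in
favor of the last $k$ labels. Every $\pi_v$ equals $1$, the root has regret
$0$, and each leaf has regret $\delta^2$. Every marginal has error $\delta$,
and the precision@$k$ regret is $2\delta$. Hence equality holds in
Theorem~\ref{thm:marginal}, in Theorem~\ref{thm:precision} and
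in~\eqref{eq:main}.

\end{document}
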